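# Optimal design of a lottery with cumulative prospect theory when the remaining prizes are public

Claude

*Autonomous unpublished manuscript*

## Abstract

A scratch-off lottery is a finite deck of tickets, and sellers often announce which prizes remain. We ask how much profit can be kept when identical buyers follow cumulative prospect theory (CPT) and each buyer sees the whole remaining deck. We assume a capped ticket price, a power value function with gain exponent $\alpha$, smooth weighting functions whose gain weight has order $p^\gamma$ near zero, and the existence of a profitable lottery. For all $\alpha,\gamma\in(0,1)$, we determine the order by which the optimal profit from $N$ tickets falls short of its large-market benchmark, both with and without disclosure. For $\gamma\ne\alpha$, the shortfall without disclosure has order $N^s$ for an explicit $s<1$. Disclosure raises it to $N^{1/(2-s)}$ if $\gamma<(1+\alpha)/2$, to $N^{2/3}(\log N)^{1/3}$ at equality, and to $N^{2/3}$ above. In the last case we find the exact constant. We also show that, for $\gamma>\alpha$, a deck that is optimal without disclosure sells a number of tickets that is bounded in probability once its remaining prizes are public.

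## 1. Introduction

Akiyama, Obara, and Kawase [1] studied a seller who prints $N$ tickets, shuffles them, and offers them to CPT buyers. They characterized the most profitable deck whose CPT utility is nonnegative. In their model every buyer evaluates the original deck, and all tickets are sold.

Scratch-off tickets, however, are opened while the sale is running. If the remaining prizes are published, each buyer faces a different lottery, and an early jackpot can make the rest of the deck unsalable. Richer prizes keep the sale alive longer, but they lower the margin on every ticket.

This leads to our question: *what should the seller print when the remaining deck is public, and how much does disclosure cost her?*

### 1.1 Our contributions

We use the model of [1] with a ticket price cap, under Assumptions 1 and 2 below. Let $\pi^*$ be the supremum of the profit per ticket over all acceptable prize distributions.

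First, we determine the order of the shortfall from $N\pi^*$ for hidden and for public decks, including both critical cases (Theorem 1). The lower bounds hold for every deck, even if the seller may withdraw it adaptively. The matching designs never use withdrawal. When $\gamma>(1+\alpha)/2$, the public shortfall is asymptotic to
$$\tfrac32\,(2\pi^*\sigma_*^2)^{1/3}N^{2/3},$$
where $\sigma_*^2$ is the infimum of the variances of optimal prize distributions.

Second, we show that the optimal decks of [1] do poorly under disclosure (Theorem 2). They lose at least a constant fraction of their profit if $\gamma<\alpha$, and all but a vanishing fraction if $\gamma>\alpha$.

The main obstacle is that the acceptable decks form a nonconvex set. For $\gamma>\alpha$ we handle it with two structural results. Every nearly optimal deck has a power-law prize profile over a quantified range (Lemma 7). At an optimum, the first-order effect of a ticket on the CPT utility is an affine function of its cash value (Lemma 9). Together they reduce the sale to a ruin problem for a random walk.

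### 1.2 Related studies

The closest work is [1], which treats a fixed $N$ without depletion. Quiggin [2] and Dennery and Direr [3] studied static design under rank-dependent utility. The threshold $\gamma=\alpha$ is known to govern whether cheap lotteries can have unbounded CPT utility [4, 5].

Dynamic models of prospect-theoretic gambling, such as [6, 7, 8], follow one player through repeated bets. In our model, successive buyers deplete a common stock. Experiments show that information on unclaimed prizes affects preferences among scratch cards [9]. To our knowledge, the resulting design problem has not been analyzed.

We borrow several techniques. Gains and losses are separated as in [1, 10], and the two-level form of capped losses appears in [1, 11]. Concave envelopes of weighting functions are used in [12]. The function $\varphi$ in Lemma 9 is a local utility in the sense of Machina [13]. The martingale property of a depleted deck is standard in card counting [14].

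Brownian limits for the last time an estimator deviates from its target are due to [15, 16, 17]. Those limits concern a fixed distribution. Here the seller chooses the distribution, it varies with $N$, and its variance may diverge.

## 2. Preliminaries

We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and $x\wedge y=\min(x,y)$. Positive constants $c,C$ may change from line to line. They depend only on the model and, where one has been fixed, on an optimal lottery. The relation $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Cumulative prospect theory

Fix a price cap $q>0$. An *outcome* is a prize minus the ticket price. A *lottery* is a distribution on $[-q,\infty)$ with finite mean. We identify it with its nonincreasing, left-continuous quantile function $u$ on $(0,1]$, viewed as a random variable. An *$N$-deck* is a multiset of $N$ outcomes, identified with the uniform lottery on it.

The value function is $x^\alpha$ for gains and $-\lambda(-x)^\beta$ for losses, with $\alpha,\beta\in(0,1)$ and $\lambda>0$. Put $\ell=\lambda q^\beta$, and define the *tails*
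$$G(t)=\Pr(u_+^\alpha>t),\qquad H(t)=\Pr(\lambda u_-^\beta>t).$$
The CPT utility [18] is $U=U_+-U_-$, where
$$U_+(u)=\int_0^\infty W(G(t))\,dt=\int_0^1u_+^\alpha\,dW,\qquad U_-(u)=\int_0^\ell\bar W(H(t))\,dt\le\ell .$$

**Assumption 1.** The weighting functions $W,\bar W$ are increasing bijections of $[0,1]$ and are $C^2$ on $(0,1)$. For some $\gamma\in(0,1)$, we have $W(p)\asymp p^\gamma$ and $W''(p)=O(p^{\gamma-2})$ as $p\downarrow0$.

The Tversky–Kahneman functions used in the experiments of [1] satisfy this assumption.

A lottery is *acceptable* if $U(u)\ge0$. Its profit per ticket is $\pi(u)=-\mathbb Eu$. Define
$$\pi^*=\sup\{\pi(u):U(u)\ge0\}\le q,\qquad g(u)=\pi^*-\pi(u).$$
We call $g(u)$ the *gap*. It is nonnegative for acceptable lotteries.

**Assumption 2.** $\pi^*>0$.

If this fails, no lottery makes money. It holds when $\gamma\le\alpha$, by Section 4. It also holds when $\alpha<\beta$, since any profitable lottery with a positive outcome then becomes acceptable after scaling down.

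### 2.2 Probabilistic tools

The empirical distributions of an exchangeable sequence form a reverse martingale. Doob's inequality therefore applies to their nonnegative convex functionals. In particular, the averages $\bar\xi_j$ of i.i.d. variables satisfy, for $x>0$,
$$\Pr(\bar\xi_j\le-\varepsilon\text{ for some }j\ge k)\le\big(e^{-x\varepsilon}\,\mathbb Ee^{-x\xi_1}\big)^k.\tag{1}$$

We use the following consequence of Bolthausen's theorem [19]. Let $Z=\sum_ia_ix_{\varpi(i)}$, where $\varpi$ is a uniform permutation, and let $\Omega^2=\operatorname{Var}Z>0$. With $\Phi$ the standard normal distribution function and $C$ an absolute constant,
$$\sup_y\big|\Pr(Z-\mathbb EZ\le y\Omega)-\Phi(y)\big|\le \frac{C\max_i|a_i-\bar a|\,\max_j|x_j-\bar x|}{\Omega}.\tag{2}$$

For a standard Brownian motion $B$, time inversion and reflection give
$$\Pr(\sigma B_y<-y\text{ for some }y\ge t)=2\Phi(-\sqrt t/\sigma),\qquad\int_0^\infty2\Phi(-\sqrt t/\sigma)\,dt=\sigma^2.\tag{3}$$
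The probability is the same with a weak inequality.

## 3. Formulation

The *hidden* problem is the price-capped problem of [1]:
$$\Pi_N^{\rm hid}=N\max\{\pi(D):D\text{ is an acceptable }N\text{-deck}\}.$$

In the *public* problem, the seller chooses an $N$-deck $D$ and sells its tickets in uniformly random order. Each buyer sees the remaining deck and buys one ticket if and only if that deck is acceptable. A refusal leaves the deck unchanged and therefore ends the sale. Before any purchase, the seller may also withdraw the deck, based on the past and on independent randomness. Unsold prizes are not paid. Let $\Pi_N^{\rm pub}$ be the supremum of her expected profit.

Define the shortfalls and an exponent by
$$\Delta_N=N\pi^*-\Pi_N^{\rm hid},\qquad R_N=N\pi^*-\Pi_N^{\rm pub},\qquad s=\begin{cases}\gamma/\alpha&(\gamma\le\alpha),\\ \dfrac{1-\gamma}{1-\alpha}&(\gamma>\alpha).\end{cases}$$
Let $\mathcal O$ be the set of acceptable lotteries with gap zero, and let $\sigma_*^2=\inf_{u\in\mathcal O}\operatorname{Var}u$.

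**Theorem 1.** *Under Assumptions 1 and 2, the shortfalls have the following orders as $N\to\infty$.*

| Parameters | $\Delta_N$ (hidden) | $R_N$ (public) |
|---|---|---|
| $\gamma<\alpha$ | $N^s$ | $N^{1/(2-s)}$ |
| $\gamma=\alpha$ | $N(\log N)^{-(1-\alpha)/\alpha}$ | $N(\log N)^{-(1-\alpha)/\alpha}$ |
| $\alpha<\gamma<\frac{1+\alpha}2$ | $N^s$ | $N^{1/(2-s)}$ |
| $\gamma=\frac{1+\alpha}2$ | $N^{1/2}$ | $N^{2/3}(\log N)^{1/3}$ |
| $\gamma>\frac{1+\alpha}2$ | $N^s$ | $N^{2/3}$ |

*In the last case, $0<\sigma_*^2<\infty$ and $R_N\sim\frac32(2\pi^*\sigma_*^2)^{1/3}N^{2/3}$.*

For $\gamma\neq\alpha$ we have $\Delta_N=o(R_N)$. Hence the cost of disclosure, $\Pi_N^{\rm hid}-\Pi_N^{\rm pub}$, is asymptotic to $R_N$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that an optimal hidden $N$-deck is sold publicly.*

1. *If $\gamma<\alpha$, its expected profit is at most $(1-c)\Pi_N^{\rm hid}$ for large $N$.*
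2. *If $\gamma>\alpha$, the number of tickets sold is bounded in probability as $N\to\infty$. Its expected profit is at most $o(N)$.*

We begin with two reformulations. Label the tickets $X_1,\dots,X_N$ in *reverse* order of sale. Then $D_k=\{X_1,\dots,X_k\}$ is the deck when $k$ tickets remain. Let $M$ be the number of unsold tickets, and let $r$ be $N\pi^*$ minus the expected profit.

**Proposition 3.** *For every deck $D$ and every withdrawal rule,*
$$r=\pi^*\,\mathbb EM+\sum_{k=1}^N\mathbb E\big[g(D_k)\mathbf 1_{\{M<k\}}\big],\tag{4}$$
*and all terms are nonnegative. Moreover,*
$$r\ge\max\Big\{\pi^*\,\mathbb EM,\ \tfrac N2\big(g(D)\wedge\pi^*\big)\Big\}.\tag{5}$$

*Proof.* Ticket $X_k$ is sold exactly when $M<k$. This event is decided before $X_k$ is drawn uniformly from $D_k$, and it implies that $D_k$ is acceptable. This proves (4).

For $1\le k<N$, either $D_k$ or its complement has gap at least $g(D)$. The complement is distributed as $D_{N-k}$. Thus $\sum_{k=1}^N\Pr(g(D_k)\ge g(D))\ge N/2$. If $g(D)\ge0$, then (4) gives
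$$r\ge\pi^*\mathbb EM+(g(D)\wedge\pi^*)(N/2-\mathbb EM),$$
and (5) follows. If $g(D)<0$, then (5) is immediate from (4). ∎

**Proposition 4.** *Let $X_1,X_2,\dots$ be i.i.d. from a lottery $\nu$, and let $L$ be the last $k$ with $U(D_k)<0$, or zero if there is none. If the seller prints $D_N$ and never withdraws, then $M\le L$ and*
$$R_N\le Ng(\nu)-\mathbb E\sum_{k\le M}X_k\le Ng(\nu)+q\,\mathbb EL.\tag{6}$$

*Proof.* Given the multiset $D_N$, its order is uniform. The middle expression is therefore the average shortfall of the random deck, and some realization does at least as well. The last inequality uses $X_k\ge-q$. ∎

## 4. Analysis for $\gamma\le\alpha$

In this section we prove the first two rows of Theorem 1 and Theorem 2(1). Put $d(m)=m^{s-1}$ if $\gamma<\alpha$, and $d(m)=(\log 2m)^{-(1-\alpha)/\alpha}$ if $\gamma=\alpha$.

**Lemma 5.** *We have $\pi^*=q$. Every acceptable $m$-deck has gap at least $c\,d(m)$. For $m\ge2$, some acceptable $m$-deck $\nu_m$ has gap at most $Cd(m)$ and satisfies $\mathbb EL\le16m$.*

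*Proof.* Let $J=1$ if $\gamma<\alpha$, and $J=\lceil\frac12\log_2m\rceil$ otherwise. For $0\le j<J$, set
$$p_j=2^j/m,\qquad y_j=\frac{\ell}{J\,W(p_j/2)}.$$
Define $\nu_m(p)=(\sum_jy_j\mathbf 1_{\{p\le p_j\}})^{1/\alpha}$ for $p\le p_{J-1}$, and $\nu_m(p)=-q$ otherwise.

If the nested events $\{p\le p_j\}$ have frequencies $\hat p_j$ in a sample, that sample has $U_+=\sum_jy_jW(\hat p_j)$. It is thus acceptable whenever all $\hat p_j\ge p_j/2$. In particular, $\nu_m$ is acceptable. The Chernoff bound (1) gives $\Pr(L\ge k)\le\sum_je^{-kp_j/8}$, so $\mathbb EL\le\sum_j8/p_j\le16m$.

Since $\sum_{i\ge j}y_i\le Cp_j^{-\gamma}/J$, we have
$$q-\pi(\nu_m)\le qp_{J-1}+CJ^{-1/\alpha}\sum_jp_j^{1-\gamma/\alpha}\le Cd(m).$$
As $d(m)\to0$, this also shows $\pi^*=q$.

Now let $u_1\ge\dots\ge u_m$ be an acceptable deck. Its gap is $g=\frac1m\sum_j(u_j+q)$, and we may assume $g\le q/4$. By Markov's inequality, at least half of the outcomes are below $-q/2$. Hence $U_+\ge U_-\ge c$. Using $W(p)\le Cp^\gamma$ and Hölder's inequality,
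$$c\le Cm^{-\gamma}\sum_jj^{\gamma-1}(u_j)_+^\alpha\le Cm^{-\gamma}(mg)^\alpha\Big(\sum_{j\le m}j^{-\frac{1-\gamma}{1-\alpha}}\Big)^{1-\alpha}.$$
The last sum is bounded if $\gamma<\alpha$, and it is $O(\log2m)$ if $\gamma=\alpha$. Thus $g\ge c\,d(m)$. ∎

*Proof of Theorem 1 for $\gamma\le\alpha$ and of Theorem 2(1).* Lemma 5 gives $\Delta_N\asymp Nd(N)$. With (6), it gives $R_N\le C(m+Nd(m))$ for every $m\ge2$.

For the converse, take any deck and withdrawal rule, and put $m=\lfloor2\mathbb EM\rfloor+1$. If $m>N$, then $r\ge qN/2$. Otherwise $D_m$ is acceptable with probability at least $1/2$. All gaps are nonnegative because $\pi^*=q$, so
$$g(D)=\mathbb Eg(D_m)\ge c\,d(m).\tag{7}$$
By (5), $r\ge c(m+Nd(m))$. Consequently $R_N\asymp\min_{1\le m\le N}(m+Nd(m))$, which has the stated order.

Finally, let $\gamma<\alpha$ and let $D$ be optimal for the hidden problem. Then $g(D)\le CN^{s-1}$, so (7) forces $m\ge cN$. By (5), $r\ge cN$, whereas $\Pi^{\rm hid}_N\sim qN$. ∎

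## 5. Analysis for $\gamma>\alpha$

Here $s\in(0,1)$, and we often use the identities
$$\gamma-s\alpha=1-s,\qquad\gamma-\alpha=(1-s)(1-\alpha).$$
The last three rows of Theorem 1 correspond to $s>1/2$, $s=1/2$, and $s<1/2$. In these three cases, set $A(m)=m^{2s-1}$, $\log m$, and $1$, respectively.

### 5.1 Structure of nearly optimal lotteries

For $T\ge0$, let $z=(u-T)_+$. Subadditivity of $x^\alpha$, the bound $W(p)\le Cp^\gamma$, and Hölder's inequality give
$$U_+(u)-U_+(u\wedge T)\le C\int_0^1z(p)^\alpha p^{\gamma-1}dp\le C(\mathbb Ez)^\alpha\Pr(u>T)^{\gamma-\alpha}.\tag{8}$$

Call $u$ *good* if $\pi(u)\ge\pi^*/2$. A good lottery has $\mathbb Eu_+\le q$ and $\Pr(u\le-\pi^*/4)\ge\pi^*/(4q)$. Hence $U_-(u)\ge v_0$ for a constant $v_0>0$. If it is also acceptable, (8) with $T=0$ gives a constant $\rho_0>0$ such that
$$v_0\le U_+(u)\le C,\qquad\rho_0\le\Pr(u>0)\le1-\rho_0 .$$

**Lemma 6.** *Suppose that $U(u)\ge-\delta$ with $0\le\delta\le v_0/2$. Then $g(u)\ge-C\delta$. If $u$ is good, rescaling its gains makes it acceptable at a cost of at most $C\delta$ per ticket.*

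*Proof.* If $u$ is good, then $U_+(u)\ge v_0/2$, and it suffices to multiply the gains by $(1+2\delta/v_0)^{1/\alpha}$. The resulting lottery has nonnegative gap. If $u$ is not good, then $g(u)>0$. ∎

The next lemma says that a seller who wants a small gap cannot avoid a power-law tail.

**Lemma 7.** *There are constants $C_1,p_1>0$ such that every good acceptable lottery with gap $g$ satisfies:*

*(a) $u(p)\asymp p^{-s}$ for all $p>0$ with $C_1g^{1/(1-s)}\le p\le p_1$;*

*(b) $\mathbb E[u\mathbf 1_{\{u>T\}}]\le C(g+T^{1-1/s})$ for all $T\ge1$.*

*Proof.* Let $\rho=\Pr(u>0)$ and $v=U_+(u)$. Let $\hat W$ be the least concave majorant of $W$ on $[0,\rho]$, and let $h$ be its right derivative. Since $W$ is strictly increasing, $h>0$ on $(0,\rho)$.

We have $\hat W(p)\asymp p^\gamma$, so $h(p)\le\hat W(p)/p\le Cp^{\gamma-1}$. For a sufficiently large constant $K$ and $p\le\rho_0/K$, concavity also gives
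$$h(p)\ge\frac{\hat W(Kp)-\hat W(p)}{Kp}\ge cp^{\gamma-1}.$$
Set $w=\kappa h^{1/(1-\alpha)}$ on $(0,\rho)$, with $\kappa$ chosen so that $\int_0^\rho w^\alpha h=v$. Then $\kappa\asymp1$. Thus $w\le Cp^{-s}$ everywhere, and $w\ge cp^{-s}$ for $p\le\rho_0/K$.

The function $w$ is locally constant wherever $\hat W>W$. Hence $W=\hat W$ at the right endpoint of each interval $\{w^\alpha>t\}$, and so $\int w^\alpha dW=\int w^\alpha d\hat W=v$. Replacing the gains of $u$ by $w$ therefore preserves acceptability, which implies $\int_0^\rho(u-w)\le g$.

We also have $\int_0^\rho u^\alpha h\ge v$. Since $h$ is proportional to $w^{1-\alpha}$, this says $\int_0^\rho w^{1-\alpha}(u^\alpha-w^\alpha)\ge0$. With $\psi(x)=x-1-(x^\alpha-1)/\alpha$, the two inequalities give
$$\int_0^\rho w\,\psi(u/w)\le g .$$
The function $\psi$ is nonnegative, and $\psi(x)\ge c(1+x)$ outside $[1/2,2]$. Hence the set $E=\{p<\rho:u/w\notin[1/2,2]\}$ satisfies
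$$\int_E(u+w)\le Cg.$$

Take $p_1=\rho_0/(2K)$. For $p\le p_1$, the integral of $w$ over each of $[p/2,p]$ and $[p,2p]$ is at least $cp^{1-s}$. If $p\ge C_1g^{1/(1-s)}$ with $C_1$ large, both intervals therefore contain points outside $E$. Monotonicity of $u$ gives (a).

On $(0,\rho)\setminus E$ we have $u\le Cp^{-s}$, so $u>T$ implies $p\le CT^{-1/s}$. Integration gives (b). ∎

**Lemma 8.** *Every sequence of acceptable lotteries with gaps tending to zero has a subsequence converging almost everywhere to a member of $\mathcal O$. Each $u\in\mathcal O$ has $U(u)=0$ and finitely many negative outcomes.*

*Proof.* Good lotteries satisfy $-q\le u(p)\le q/p$, so Helly's theorem gives a convergent subsequence. Along it, $U_-(u)$ and $U_+(u\wedge T)$ converge by bounded convergence. The truncation error in (8) is uniformly $O(T^{-(\gamma-\alpha)})$. Thus the limit is acceptable, and Fatou's lemma shows that its gap is zero. If $u\in\mathcal O$ had $U(u)>0$, shrinking its gains would raise the profit.

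Let $z$ be the nonincreasing quantile function of $Z=\lambda u_-^\beta$, so that $U_-(u)=\int z\,d\bar W$. Suppose that $Z$ has two support points in $(0,\ell)$. Take Lipschitz bumps at these points with disjoint supports in $(0,\ell)$. Some nonzero linear combination $f$ of them satisfies $\int f(z)\,d\bar W=0$.

For small $\eta$, the maps $x\mapsto x\pm\eta f(x)$ are increasing bijections of $[0,\ell]$. Applying either one to $Z$ preserves $U_-$. By strict convexity of $x^{1/\beta}$, one of them strictly increases the expected loss. This contradicts optimality. ∎

In particular, $\mathcal O\neq\emptyset$. Its members have variance at least $\rho_0(\pi^*)^2$. By Lemma 7(a), the variance is finite if $s<1/2$.

### 5.2 Local risk neutrality at an optimum

For $0<p\le1-\rho_0$ and $0\le z\le1$, we have $W'(p)\le Cp^{\gamma-1}$ and
$$|W(z)-W(p)-W'(p)(z-p)|\le Cp^{\gamma-2}(z-p)^2.\tag{9}$$
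For $p/2\le z\le1-\rho_0/2$, this is Taylor's theorem. For smaller $z$, the left side is $O(p^\gamma)$ and $|z-p|\ge p/2$. For larger $z$, it is $O(p^{\gamma-1})$ and $|z-p|\ge\rho_0/2$.

Fix $u\in\mathcal O$ with tails $G,H$, and let $Y$ have law $u$. By Lemma 8, $H$ takes finitely many positive values, all below one. At these values, $\bar W$ satisfies the analogue of (9) with right side $C(z-p)^2$.

On the support of $Y$, define
$$\varphi_+(x)=\int_0^{x_+^\alpha}W'(G(t))\,dt,\qquad\varphi_-(x)=\int_0^{\lambda x_-^\beta}\bar W'(H(t))\,dt,\qquad\varphi=\varphi_+-\varphi_- .$$
These functions are continuous, $\varphi_-$ is bounded, and $\mathbb E\varphi_+(Y)\le C\int G^\gamma<\infty$. Put
$$v=U_+(u)=U_-(u),\qquad\Lambda=\frac{\mathbb EY_+}{\alpha v}.$$

**Lemma 9.** *On the support of $Y$, we have $\Lambda\,(\varphi(x)-\mathbb E\varphi(Y))=x+\pi^*$.*

In words, to first order the buyers react to a change in an optimal deck as if they were counting its cash value.

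*Proof.* Let $f$ be bounded with $\mathbb Ef(Y)=0$, and reweight the law of $Y$ by $1+\eta f$. This changes $G(t)$ by $\eta\,\mathbb E[f(Y)\mathbf 1_{\{Y_+^\alpha>t\}}]=O(|\eta| G(t))$, and similarly for $H$. By (9) and Fubini's theorem, $U_\pm$ becomes $v+\eta\,\mathbb E[f\varphi_\pm]+O(\eta^2)$.

Restore $U=0$ by multiplying the gains by
$$(U_-/U_+)^{1/\alpha}=1-\frac{\eta\,\mathbb E[f\varphi]}{\alpha v}+O(\eta^2).$$
The new mean outcome is $\mathbb EY+\eta\,\mathbb E[f(Y)(Y-\Lambda\varphi(Y))]+O(\eta^2)$. Optimality for both signs of $\eta$ forces the linear term to vanish. As $f$ is arbitrary, $Y-\Lambda\varphi(Y)$ is almost surely constant. The claim follows from continuity and $\mathbb EY=-\pi^*$. ∎

Let $T_m=u(1/m)$, which lies in the support of $Y$. For large $m$, Lemma 7(a) and (8) give
$$T_m\asymp m^s,\qquad U_+(u)-U_+(u\wedge T_m)\le Cm^{s-1},\qquad\mathbb E(Y\wedge T_m)^2\le CA(m).\tag{10}$$
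Moreover, $G(t)\ge1/m$ for $t<T_m^\alpha$.

### 5.3 Analysis of the hidden problem

**Proposition 10.** *We have $\Delta_N\asymp N^s$.*

*Proof.* The deck $\{u(i/N):1\le i\le N\}$ has profit per ticket at least $\pi^*$. Its tails differ from $G,H$ by at most $1/N$, and its loss tail vanishes wherever $H$ does. For $t<T_N^\alpha$, the resulting error in $W(G(t))$ is $O(N^{-\gamma})$ by (9). Together with (10), this shows that its utility is at least $-CN^{s-1}$. Lemma 6 gives $\Delta_N\le CN^s$.

Conversely, let $D$ be a good acceptable $N$-deck with gap $g$. Its quantile function is constant on $(0,1/N]$. If $C_1g^{1/(1-s)}\le1/(KN)$, Lemma 7(a) gives $c(KN)^s\le CN^s$. This is false for a large constant $K$. Hence $g\ge cN^{s-1}$. ∎

### 5.4 Design of public decks

We flatten the top of $u$ and then enrich all of its gains. Given a large $m$ and a small $\varepsilon>0$, the procedure is as follows.

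1. Set $\theta=\varepsilon/(\Lambda v)$, and draw $Y_1,\dots,Y_N$ independently from $u$.
2. If $Y_i\le0$, print $X_i=Y_i$. Otherwise print $X_i=(1+\theta)^{1/\alpha}(Y_i\wedge T_m)$.

**Proposition 11.** *The upper bounds on $R_N$ in the last three rows of Theorem 1 hold, including the constant.*

*Proof.* Extend the sample to an infinite sequence. Let $\nu$ be the law of $X_i$, and write $T=T_m$. By (10) and the definition of $\Lambda$,
$$g(\nu)\le\varepsilon+C\varepsilon^2,\qquad\Lambda U(\nu)\ge\varepsilon-Cm^{s-1}.$$
Let $G_k,H_k$ be the empirical tails of $Y_1,\dots,Y_k$. Then
$$U(D_k)=(1+\theta)\int_0^{T^\alpha}W(G_k)\,dt-\int_0^\ell\bar W(H_k)\,dt .$$
Expanding with (9), we obtain a constant $C_2$ such that
$$\Lambda U(D_k)\ge\varepsilon+\bar\xi_k-C_2(m^{s-1}+Q_k).\tag{11}$$
Here $\xi_i$ is the centered version of $\Lambda[(1+\theta)\varphi_+(Y_i\wedge T)-\varphi_-(Y_i)]$, and
$$Q_k=\int_0^{T^\alpha}G^{\gamma-2}(G_k-G)^2dt+\int_0^\ell(H_k-H)^2dt .$$

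*The quadratic term.* For $k\ge m$ and $t<T^\alpha$, we have $kG\ge1$. The binomial fourth moment then gives $\mathbb E(G_k-G)^4\le4G^2/k^2$. By Minkowski's inequality,
$$\|Q_k\|_2\le C(T^\alpha m^{1-\gamma}+1)/k\le Cm^s/k .$$
Let $L'$ be the last $k$ with $Q_k>m^{s-1}$. Since $Q_k^2$ is convex in the empirical distribution, Doob's inequality gives
$$\Pr(L'\ge k)\le Cm^2/k^2\quad(k\ge m),\qquad\mathbb EL'\le Cm.\tag{12}$$

*The linear term.* By Lemma 9, $\xi_i$ is also the centered version of $(1+\theta)(Y_i\wedge T)+\theta\Lambda\varphi_-(Y_i)$. Hence $\xi_i\ge-C$ and $\operatorname{Var}\xi_i\le CA(m)$.

Assume $\varepsilon\ge4C_2m^{s-1}$, and let $L''$ be the last $k$ with $\bar\xi_k<-\varepsilon+2C_2m^{s-1}$. Apply (1) with $x=c\varepsilon/A(m)$, using $e^{-y}\le1-y+y^2$ for $y\ge-1$. This yields
$$\Pr(L''\ge k)\le\exp(-ck\varepsilon^2/A(m)).\tag{13}$$

By (11), $L\le\max(L',L'')$. Thus (6) gives
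$$R_N\le C\big(N\varepsilon+m+A(m)/\varepsilon^2\big).$$
For $s>1/2$, choose $m=\lceil N^{1/(2-s)}\rceil$ and $\varepsilon=4C_2m^{s-1}$. For $s=1/2$, choose $m=\lceil N^{2/3}\rceil$ and $\varepsilon=(\log N/N)^{1/3}$. Both choices give the claimed order.

*The constant for $s<1/2$.* Choose $\varepsilon=bN^{-1/3}$ with $b>0$, and $m=\lceil N^a\rceil$ with $\frac1{3(1-s)}<a<\frac23$. Then $m=o(N^{2/3})$ and $m^{s-1}=o(\varepsilon)$. Also $\xi_i\to Y_i-\mathbb EY$ in $L^2$.

Write $\sigma^2=\operatorname{Var}Y$. By Donsker's theorem and Kolmogorov's inequality, $\varepsilon\sum_{i\le t/\varepsilon^2}\xi_i$ converges in law to $\sigma B_t$ on compact intervals. The bound (13) controls later times. Therefore (3) gives
$$\limsup\Pr(\varepsilon^2L''\ge t)\le2\Phi(-\sqrt t/\sigma).$$
Since (13) also provides an integrable dominating function, $\limsup\varepsilon^2\mathbb EL''\le\sigma^2$.

If $M<N$, then $D_{M+1}$ is acceptable, so $-\sum_{k\le M}X_k\le\pi^*(M+1)+CT$. The event $M=N$ contributes at most $qN\Pr(L\ge N)$, which is $o(N^{2/3})$ by (12) and (13). The first inequality in (6) now gives
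$$\limsup N^{-2/3}R_N\le b+\pi^*\sigma^2/b^2 .$$
The minimum over $b$ is $\frac32(2\pi^*\sigma^2)^{1/3}$, attained at $b^3=2\pi^*\sigma^2$. Taking the infimum over $u\in\mathcal O$ completes the proof. ∎

### 5.5 Lower bounds for the public problem

The arguments in this subsection apply to arbitrary decks. They rest on the fact that a remaining deck with negative gap is unacceptable.

**Proposition 12.** *Let $s\ge1/2$ and $F_m=\sqrt{mA(m)}$. There are constants $c_1,m_0>0$ such that, if $m_0\le m\le N/4$ and $g(D)\le c_1F_m/m$, then $\Pr(M\ge m)\ge c_1$.*

*Proof.* We may assume that $D$ is acceptable, since otherwise $M=N$. Let $u$ be its quantile function, and suppose that $g=g(D)\le F_m/m$. Put $T=\eta F_m$, where $\eta\in(0,1)$ is fixed below. The constants $c,C$ do not depend on $\eta$, and $m$ is large in terms of $\eta$.

Call a ticket *small* if its outcome is at most $T$. By Lemma 7(b), the other tickets form a fraction at most $C(g/T+T^{-1/s})\le K/m$, where $K=K(\eta)$. Hence $D_m$ contains only small tickets with probability at least $(1-2K/m)^m\ge e^{-4K}$.

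The small tickets have mean at most $g-\pi^*<0$. Put $p_*=C\max\{g^{1/(1-s)},T^{-1/s}\}$ with $C$ large. Lemma 7(a) gives $cp^{-s}\le u(p)\le T$ on $[p_*,p_1]$. The variance $\omega^2$ of the small tickets therefore satisfies
$$\omega^2\ge c\int_{p_*}^{p_1}p^{-2s}dp .$$
If $s>1/2$, then $p_*\le CT^{-1/s}$, so $m\omega^2\ge c\eta^{2-1/s}F_m^2$. If $s=1/2$, then $p_*\le C(\log m)/m$, so $m\omega^2\ge cF_m^2$. In both cases $m\omega^2\ge c\eta F_m^2$.

Condition on $D_m$ containing only small tickets. It is then a uniform sample from at least $3N/4$ tickets, so its sum has standard deviation $\Omega\ge\omega\sqrt{m/2}\ge c\sqrt\eta\,F_m$. The error in (2) is at most $C(T+q)/\Omega\le C\sqrt\eta$. Fix $\eta$ so that this is at most $\Phi(-1)/2$.

With conditional probability at least $\Phi(-1)/2$, the sum is at most $m(g-\pi^*)-\Omega$. If $c_1$ is small, then $mg<\Omega$. On this event $g(D_m)<0$, and hence $M\ge m$. ∎

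To obtain the exact constant, we must also rule out any benefit from spending part of the gap on a few very large prizes.

**Proposition 13.** *If $s<1/2$, then $\liminf N^{-2/3}R_N\ge\frac32(2\pi^*\sigma_*^2)^{1/3}$.*

*Proof.* Choose decks and withdrawal rules with $r\le R_N+1$, and pass to a subsequence attaining the lower limit. By Proposition 11 and (5), the decks are eventually acceptable, $\mathbb EM=O(N^{2/3})$, and $g=g(D)=O(N^{-1/3})$. Along a further subsequence, $N^{1/3}g\to b_0$ and the decks converge to a member of $\mathcal O$.

Fix $b>b_0$ and $a\in(\frac s{1-s},1)$. Set $\varepsilon=bN^{-1/3}$ and $T=\varepsilon^{-a}$. Let $e_k$ and $f_k$ be the averages of $(x-T)_+$ and $\mathbf 1_{\{x>T\}}$ over $D_k$. Since $T^{1-1/s}=o(\varepsilon)$, Lemma 7(b) gives
$$e_N\le C\varepsilon,\qquad f_N\le C\varepsilon^{1+a}.$$
We bound the two parts of (4) separately. Fix $\eta\in(0,1)$.

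*The lost margin.* Let $k\ge\eta N$. The average of $x\wedge T$ over $D_k$ has standard deviation $O(\sqrt{T/(\eta N)})=o(\varepsilon)$. We also have $e_k\le e_N/\eta$ and $\Pr(M\ge k)=o(1)$. Thus, uniformly in these $k$,
$$\mathbb E[g(D_k)\mathbf 1_{\{M\ge k\}}]\le(g+e_N/\eta)\Pr(M\ge k)+o(\varepsilon)=o(\varepsilon).$$
Since $\mathbb Eg(D_k)=g$, the sum in (4) is at least $((1-\eta)b_0-o(1))N^{2/3}$.

*The unsold tickets.* By Doob's inequality, $\max_ke_k/\varepsilon$ and $\max_kf_k/\varepsilon^{1+a}$ are bounded in probability. Since $(1+a)(1-s)>1$, we have $\alpha+(1+a)(\gamma-\alpha)>1$. Therefore (8) gives
$$\varepsilon^{-1}\max_k\big(U(D_k)-U(D_k\wedge T)\big)\to0\quad\text{in probability}.$$
By Lemma 6, with probability tending to one, every acceptable $D_k$ satisfies $g(D_k\wedge T)\ge-\eta\varepsilon$.

Let $Z_k$ be the centered sum of $X_i\wedge T$ over $i\le k$. Then $g(D_k\wedge T)\le\varepsilon+Z_k/k$. Outside an event of vanishing probability, we thus have, for all $k$,
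$$Z_k<-(1+\eta)\varepsilon k\ \Longrightarrow\ M\ge k.\tag{14}$$

Let $\omega^2=\operatorname{Var}(D\wedge T)$. Fatou's lemma, applied to $\operatorname{Var}u=\frac12\iint(u(p)-u(p'))^2$, gives $\liminf\omega^2\ge\sigma_*^2$. For $k\le k'$,
$$\operatorname{Cov}(Z_k,Z_{k'})=\omega^2k(N-k')/(N-1).$$
Moreover, $\varepsilon^{-2}=o(N)$ and $\varepsilon T\to0$. By (2) and the Cramér–Wold device, the finite-dimensional distributions of $\varepsilon Z_{\lceil t/\varepsilon^2\rceil}/\omega$ converge to those of $B_t$.

Apply (14) on finite sets of times increasing to a dense subset of $[t,\infty)$. By (3),
$$\liminf\Pr(\varepsilon^2M\ge t)\ge2\Phi\big(-(1+\eta)\sqrt t/\sigma_*\big).$$
Integrating with Fatou's lemma gives $\liminf\varepsilon^2\mathbb EM\ge\sigma_*^2/(1+\eta)^2$.

Combining the two parts and letting $\eta\downarrow0$, we obtain
$$\liminf N^{-2/3}r\ge b_0+\pi^*\sigma_*^2/b^2\qquad\text{for every }b>b_0 .$$
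The left side is finite, so $b_0>0$. Let $b\downarrow b_0$ and minimize over $b_0$. ∎

*Proof of Theorem 1 for $\gamma>\alpha$.* By Propositions 10, 11, and 13, only the lower bound on $R_N$ for $s\ge1/2$ remains. Proposition 12 and (5) give $R_N\ge c\min\{m,NF_m/m\}$. Take $m=\lceil N^{1/(2-s)}\rceil$ if $s>1/2$, and $m=\lceil N^{2/3}(\log N)^{1/3}\rceil$ if $s=1/2$. In both cases $NF_m/m\asymp m$. ∎

### 5.6 Public sale of an optimal hidden deck

*Proof of Theorem 2(2).* Let $u^N$ be optimal hidden decks, with tails $G^N,H^N$. Their gaps tend to zero by Proposition 10. For large $N$ we have $U(u^N)=0$, since otherwise the gains could be reduced. By Lemma 8, it suffices to treat a subsequence converging to some $u\in\mathcal O$.

Fix $n$, and let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $(0,1)$. Give the $i$-th ticket drawn the rank $\lceil N\zeta_i\rceil$. These ranks are almost surely distinct for large $N$, and conditionally on being distinct they have the correct law. Almost surely, $x_i^N=u^N(\zeta_i)$ converges to $x_i=u(\zeta_i)$.

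After these tickets are removed, the gain tail $G'$ satisfies
$$G'(t)-G^N(t)=\frac1{N-n}\sum_{i\le n}\Big(G^N(t)-\mathbf 1_{\{(x_i^N)_+^\alpha>t\}}\Big).$$
The analogous identity holds for the loss tail $H'$.

*Gains.* Fix $K>\max_i(x_i)_+^\alpha$. On $[0,K]$, the functions $G^N$ eventually stay in a compact subset of $(0,1)$, so bounded convergence applies to $N(W(G')-W(G^N))$. On $(K,\infty)$, this quantity lies between $0$ and $CnW(G^N)$. By (8), its integral there tends to zero uniformly as $K\to\infty$. Hence
$$N\big(U_+(D_{N-n})-U_+(u^N)\big)\to\sum_{i\le n}\big(\mathbb E\varphi_+(Y)-\varphi_+(x_i)\big).$$

*Losses.* If $H'(t)<H^N(t)$, then $H^N(t)$ counts a removed ticket, so $1-\max_i\zeta_i\le H^N(t)\le1-\rho_0$. Thus $N(\bar W(H')-\bar W(H^N))$ is bounded below, uniformly in $t$ and large $N$. For almost every $t$ with $H(t)>0$, it converges to $\bar W'(H)\sum_i(H-\mathbf 1_{\{\lambda(x_i)_-^\beta>t\}})$. For almost every other $t$, it is eventually nonnegative. Fatou's lemma gives
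$$\liminf N\big(U_-(D_{N-n})-U_-(u^N)\big)\ge\sum_{i\le n}\big(\mathbb E\varphi_-(Y)-\varphi_-(x_i)\big).$$

By Lemma 9, it follows that $\limsup NU(D_{N-n})\le-\Lambda^{-1}\sum_{i\le n}(x_i+\pi^*)$ almost surely. Consequently,
$$\limsup_N\Pr(N-M>n)\le\Pr\Big(\sum_{i\le j}(x_i+\pi^*)\le0\text{ for all }j\le n\Big).$$
A nondegenerate random walk with mean zero becomes positive almost surely, so the right side tends to zero as $n\to\infty$. Thus $N-M$ is bounded in probability. By (4), the expected profit is at most $\pi^*\mathbb E(N-M)=o(N)$. ∎

## 6. Interpretation of the public design

**Many equal top prizes.** In the first and third rows of Theorem 1, our designs offer the top prize with probability of order $1/m$, where $m\asymp N^{1/(2-s)}$. The seller then gives up a margin of order $m^{s-1}$ per ticket and leaves order $m$ tickets unsold. In expectation, the deck contains order $N^{(1-s)/(2-s)}$ identical top prizes, each of size about $N^{s/(2-s)}$. When $\gamma<\alpha$, a single prize tier already attains the optimal order. The model thus gives one reason for a scratch-off game to repeat its top prize.

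**Dependence on CPT parameters.** For the estimates $(\alpha,\gamma)=(0.88,0.61)$ of [18], disclosure changes the shortfall exponent from about $0.693$ to $0.765$. The Greek parameters used in [1] also lie in the first row, with exponents $0.880$ and $0.893$. The Canadian and United States parameters lie in the third row, but so close to $\gamma=\alpha$ that the two exponents nearly coincide. The loss parameters $\beta,\lambda,\bar W$ affect Assumption 2 and the constants, but not the exponents.

## 7. Conclusion and discussion

Under Assumptions 1 and 2, we determined the order of the optimal shortfall of a price-capped lottery whose remaining deck is public. For $\gamma>(1+\alpha)/2$, we also determined the leading constant.

The constants in the other cases remain open. At $\gamma=\alpha$, the hidden and public shortfalls have the same order, and our results do not determine their difference. Prelec's weighting function lies outside Assumption 1. Finally, many sellers publish only the counts of their largest prizes, and the cost of such partial disclosure is a natural next question.

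## References

1. S. Akiyama, M. Obara, Y. Kawase. Optimal design of lottery with cumulative prospect theory. arXiv:2209.00822.
2. J. Quiggin. On the optimal design of lotteries. *Economica* 58, 1991.
3. C. Dennery, A. Direr. Optimal lottery. *J. Math. Econom.* 55, 2014.
4. M. O. Rieger, M. Wang. Cumulative prospect theory and the St. Petersburg paradox. *Econom. Theory* 28, 2006.
5. E. M. Azevedo, D. Gottlieb. Risk-neutral firms can extract unbounded profits from consumers with prospect theory preferences. *J. Econom. Theory* 147, 2012.
6. N. Barberis. A model of casino gambling. *Management Sci.* 58, 2012.
7. T. Gan. Gacha game: When prospect theory meets optimal pricing. arXiv:2208.03602.
8. S. Hu, X. Y. Zhou. Optimal exit strategies of CPT gamblers in unfair gambles. arXiv:2606.10337.
9. A. C. Walker et al. Unclaimed prize information biases perceptions of winning in scratch card gambling. *J. Gambling Studies* 34, 2018.
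10. H. Jin, X. Y. Zhou. Behavioral portfolio selection in continuous time. *Math. Finance* 18, 2008.
11. S. Zhang, H. Jin, X. Y. Zhou. Behavioral portfolio selection with loss control. *Acta Math. Sinica* 27, 2011.
12. J. Xia, X. Y. Zhou. Arrow–Debreu equilibria for rank-dependent utilities. *Math. Finance* 26, 2016.
13. M. J. Machina. "Expected utility" analysis without the independence axiom. *Econometrica* 50, 1982.
14. E. O. Thorp, W. E. Walden. The fundamental theorem of card counting with applications to trente-et-quarante and baccarat. *Internat. J. Game Theory* 2, 1973.
15. H. Robbins, D. Siegmund, J. Wendel. The limiting distribution of the last time $s_n\ge n\varepsilon$. *Proc. Natl. Acad. Sci. USA* 61, 1968.
16. N. L. Hjort, G. Fenstad. On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *Ann. Statist.* 20, 1992.
17. S. Grønneberg, N. L. Hjort. On the errors committed by sequences of estimator functionals. *Math. Methods Statist.* 20, 2011.
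18. A. Tversky, D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *J. Risk Uncertainty* 5, 1992.
19. E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 1984.
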